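# Containing False Accusations in a Repeated Epidemic Dissemination Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational nodes forward a stream of events to $f$ random targets, gaining $\beta$ per event obtained and paying $\gamma<\beta$ per copy sent. Vilaça and Rodrigues sustain this protocol with a mediator, but one false accusation can then deprive an obedient node of the whole stream. We ask how much of this power is necessary. Call a strategy profile *$c$-contained* if one deviating node can interrupt at most $c$ links between obedient nodes, cannot turn the source against them, and cannot make them send more to third parties. Fix $f>1$ and $c$ with $\beta>\gamma f$, and let $q$ be the limiting reliability. In large networks, no $c$-contained Nash Equilibrium implements the protocol if $1-q<\gamma/((c+1)\beta)$, even with a trusted mediator. Under the reverse strict inequality, a $c$-contained Sequential Equilibrium does so for patient players and long streams. For $c=0$, the threshold is exactly the fanout that maximises the limiting utility, and every smaller fanout is sustained by a form of tit-for-tat with no overhead. We assume authenticated events, no collusion, a non-binding deadline, and a commonly known schedule of targets. With privately drawn targets, we prove an approximate version for $c=0$.

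## 1 Introduction

In eager-push epidemic dissemination, a source sends each event to $f$ random nodes, and every node does the same when it first obtains that event. Forwarding is costly, so a rational node forwards only if failing to do so has consequences. Under *direct* reciprocity, the neglected node retaliates alone. Under *indirect* reciprocity, it accuses the offender and others join in.

Vilaça and Rodrigues [12] studied both options with free, perfect monitoring and truthful accusations. For a family of direct strategies, they derived a necessary benefit-to-cost ratio that grows quickly with reliability, and concluded that direct reciprocity is ineffective. In [13], they built Sequential Equilibria based on indirect reciprocity, for any fanout whose cost is small enough relative to the benefit. There, a trusted mediator punishes any node accused by any other node. No one profits from lying, but a faulty or spiteful node can cut off any victim for as long as it likes.

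Economists have studied related weaknesses of community enforcement. Punishments may spread to innocent relationships [7], and reports may be used for extortion [4]. Ali and Miller [2, 3] showed that permanent ostracism can be no better than bilateral enforcement, because victims prefer to conceal what they know. In these models each relationship has a value of its own. In epidemic dissemination, the value of a link depends on the redundancy of the whole network.

**Goal:** We determine how much power over obedient nodes a single node must have in order to sustain a given fanout. We also determine how much utility is lost when it has none.

**Challenges:**

*Challenge 1: Arbitrary Mechanisms.* An impossibility result must cover every mediator and every use of cryptography.

*Challenge 2: Hidden Events.* A node that sends little may have received little. Punishing it would spread a dispute to innocent nodes.

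*Challenge 3: Strategic Accusations.* Punishing a node also harms those it relays to, possibly including the accuser.

**Summary of Contributions:** We allow a deviator to interrupt $c$ links between obedient players, but not to raise their traffic to third parties. In the model of Section 2, and for fanouts with positive utility, we show that the limit on reliability in large networks is
$$1-\frac{\gamma}{(c+1)\beta}.$$
The impossibility covers every mechanism, and the matching construction needs no mediator. For $c=0$ we also give a criterion for every network size.

The case $c=0$ qualifies the conclusion of [12, 13]. In large networks, direct reciprocity stops working exactly where further redundancy starts to lower everyone's utility. Indirect reciprocity extends the range of reliabilities, but not the limiting range of utilities. For example, if $\beta=10\gamma$, tit-for-tat works up to $f\approx2.56$ and reliability 90%, which is also where utility peaks. Reliability 99% requires $c\ge9$.

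We use several known ideas. Padding that makes idleness as costly as work comes from [1, 9], and witnesses are a random version of the reaction sets of [12]. Strategies that are optimal under all beliefs appear in [6, 11], and accusers who are indifferent to their reports appear in [3]. Our impossibility proof exploits the familiar difficulty of settling a dispute that has a single observer; compare the two-observer condition of [5].

**Paper Organisation:** Section 2 gives the model and the central claim. Section 3 defines the strategies, Section 4 analyses them, and Section 5 discusses the assumptions.

## 2 Model

There are $n$ players, who do not collude, and an obedient source $s$. Each ordered pair of nodes is a *link*, carrying a private, reliable, synchronous channel. Time is divided into stages, and stages into rounds. In each stage the source introduces $\nu$ events from a finite set, with identifiers $1,\dots,\nu$.

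An event has age 1 in the round of its introduction and expires after age $\rho$. We take $\rho\ge n+1$, so the deadline never cuts dissemination short. A player *obtains* an event by receiving a readable, unexpired copy. As in [9], events are authenticated: a player can only send events he has obtained, and forgeries are recognised.

Message length is measured in *packets*, with fractions allowed. A packet holds one event with its identifier, or one player's name. A link carries up to $\nu+1$ packets per round.

A *mechanism* may add rounds before or after dissemination, prescribe arbitrary further messages, and let the source act as a trusted mediator.

### 2.1 Plans and Schedules

The fanout $f>1$ need not be an integer. For one event, each node independently picks $\lfloor f\rfloor$ or $\lceil f\rceil$, with mean $f$. It then picks that many distinct targets uniformly among the players other than itself. The *plan* of the event is the resulting digraph, after deleting all arcs that leave nodes unreachable from $s$. All paths below are simple.

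A node $k$ is a *supplier* of player $i$ if the plan has a path from $s$ to $i$ ending with the arc $(k,i)$. Player $l$ *dominates* player $j\ne l$ if $j$ is reachable and every path from $s$ to $j$ passes through $l$. We write:

- $q_n$ for the probability that a given player is reachable;
- $\pi_n$ for the probability that he has exactly one supplier and this supplier is a player.

Whether $i$ is reachable is independent of his own targets. Hence an arc $(i,j)$ between players is present with probability $fq_n/(n-1)$.

In [13], the mediator's seeds fix all plans in advance. We also fix them in advance, and we make them common knowledge. A *schedule* assigns a plan to each identifier and is reused in every stage. Let $m_{ij}$ count its plans that contain $(i,j)$. Let $p_{ij}$ count those in which $j$ is the only supplier of $i$.

A schedule is *balanced* if every plan occurs with frequency equal to its probability. For rational $f$, arbitrarily long balanced schedules exist. By symmetry they satisfy
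$$m_{ij}=\frac{\nu fq_n}{n-1},\qquad p_{ij}=\frac{\nu\pi_n}{n-1}.\tag{1}$$

### 2.2 Utility

A player gains $\beta$ per event obtained and pays $\gamma$ per packet sent, where $\beta>\gamma>0$. His utility $u_i^t$ in stage $t$ is the net gain divided by $\nu$. With discount factor $\delta\in(0,1)$, his *average utility* is $(1-\delta)\sum_{t\ge1}\delta^{t-1}\mathbb E[u_i^t]$. Following a balanced schedule with no further traffic yields
$$\bar u_n(f)=q_n(\beta-\gamma f).$$

### 2.3 Notion of Equilibrium

Our negative results concern Nash Equilibria (NE), and our positive results concern Sequential Equilibria (SE) [8]. In a SE, each strategy is optimal after every private history. The beliefs must be a pointwise limit of the Bayesian beliefs of completely mixed profiles converging to the equilibrium.

A profile *implements* a schedule if, when everyone obeys, each event is sent along every arc of its plan and is obtained by exactly the players that the plan reaches. Any additional traffic is allowed.

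A link $(k,l)$ is *served* in a stage if the following holds for every event whose plan contains $(k,l)$. If $k$ first obtains the event before age $\rho$, he sends $l$ a readable copy in the next round. For $k=s$, the copy is due at age 1.

**Definition 2.1.** A profile is *$c$-contained* if, whenever one player $j$ follows an arbitrary strategy and all others obey, the following hold in every stage.

**C1.** The source's links to all players other than $j$ are served. All but at most $c$ of the links between players other than $j$ are served.

**C2.** The expected traffic of each player $i\ne j$ to nodes other than $j$ is no greater than when everyone obeys.

Thus, in a 0-contained profile, a dispute stays between its two parties. The profile of [13] is not contained, since one accusation makes every node encipher what it sends to the victim.

### 2.4 Central Claim

Let $q=q(f)\in(0,1)$ solve $1-q=e^{-fq}$, and put $M=fq$. Lemma 4.2 shows that $q_n\to q$.

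**Theorem 2.2.** *Fix $\beta>\gamma>0$, a rational $f>1$ and an integer $c\ge0$. For all sufficiently large $n$, the following hold for balanced schedules.*

1. *If $(c+1)\beta(1-q)<\gamma$ or $\beta<\gamma f$, then no $c$-contained NE implements the schedule, for any mechanism, $\delta$ and $\nu$.*
2. *If $(c+1)\beta(1-q)>\gamma$ and $\beta>\gamma f$, then for all sufficiently large $\delta<1$ and $\nu$, some $c$-contained SE implements the schedule. Its source never reacts to messages. The average utility is $\bar u_n(f)$ if $c=0$, and $\bar u_n(f)-\gamma(n-1)/\nu$ otherwise.*

**Theorem 2.3.** *Let*
$$f^*=\frac{\ln(\beta/\gamma)}{1-\gamma/\beta},\qquad u^*=\beta-\gamma-\gamma\ln(\beta/\gamma).$$
*For $c=0$, the two cases of Theorem 2.2 are $f>f^*$ and $f<f^*$. The fanout $f^*$ is the unique maximiser of $\lim_n\bar u_n(f)$, and $\sup_f\bar u_n(f)\to u^*$.*

*Moreover, fix $u\in[0,u^*]$ and $\epsilon>0$. For all large $n$ and all $\delta$ close enough to 1, some balanced schedule is implemented by a 0-contained SE with average utility within $\epsilon$ of $u$.*

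The two thresholds agree for a simple reason. When nodes send $M$ copies per event on average, the limiting utility is $\beta(1-e^{-M})-\gamma M$, with derivative $\beta e^{-M}-\gamma$. A given copy is its recipient's only one with limiting probability $e^{-M}$. So $\beta e^{-M}-\gamma$ is also what each of two players gains by trading one copy for another.

## 3 Monitoring Mechanism

We define a profile $\sigma^c$ for any schedule and any $c<n$. Each stage ends with a *closing round*. If $c>0$, it also begins with an *opening round*.

Players monitor only the volume of incoming traffic. Missing events can be replaced by padding, which addresses Challenge 2. Accusations are not enforced on events that the accuser can only obtain through the accused, which addresses Challenge 3.

### 3.1 State

The *quota* of a link $(k,l)$ between players is $Q_{kl}=m_{kl}$ if $c=0$, and $Q_{kl}=m_{kl}+1$ otherwise. Player $k$ is *short* towards $l$ in a stage if he sends $l$ fewer than $Q_{kl}$ packets in it.

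The link is *clean* while its traffic in the current stage consists of distinct events whose plans contain $(k,l)$, apart from at most one packet in the opening round.

If $c>0$, the source announces in each closing round a set $W_j$ of *witnesses* for each player $j$, valid during the next stage. Each $W_j$ consists of $c$ players other than $j$, drawn uniformly and independently. Players learn these sets only after sending their closing messages. In stage 1, and whenever $c=0$, the sets are empty.

### 3.2 Strategy Definition

The source always sends each event to its targets. Player $k$ sends only the following.

**S1. Opening round.** He sends every other player a one-packet *notice*. If in the previous stage exactly one player was short towards $k$, and $k$ was short towards nobody, the notice names that player. Otherwise it is blank. Anything but a single name is read as blank.

**S2. Dissemination.** In the round after first obtaining an event, unless it has expired, he sends it along each arc $(k,l)$ of its plan whose link is clean and which is not *excluded*. The arc is excluded if:

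- (a) $l$ was short towards $k$ in the previous stage; or
- (b) for some $j$ with $k\in W_j$, the notice from $j$ to $k$ named $l$, and $l$ does not dominate $j$ in this plan.

**S3. Closing round.** He pads every link that is below its quota up to that quota.

Only S2(a) and S3 provide incentives in $\sigma^0$, which is therefore a form of tit-for-tat.

## 4 Analysis

We first establish properties of dissemination, then bound the gains from deviating, and finally combine these bounds.

### 4.1 Correctness

A *history* records everything that happened before some round, and belongs to the stage of that round.

**Lemma 4.1.** *The following hold.*

**D1.** *A player who obeys $\sigma^c$ from any history onwards is not short in that stage or any later one. On a link with quota $Q$ where he has already sent $v$ packets, he sends exactly $\max(Q-v,0)$ more in that stage.*

**D2.** *Fix a history after the opening round, or any history if $c=0$. If all players but $i$ obey from then on, the set of events that $i$ obtains in that stage does not depend on his further actions.*

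**D3.** *If all players but $i$ obey throughout a stage, then $i$ obtains an event if and only if its plan has a path from $s$ to $i$ with no excluded arc.*

**D4.** *The profile $\sigma^c$ implements the schedule and is $c$-contained.*

*Proof.* **D1.** Rules S1 and S2 keep a clean link clean, and a clean link is within its quota. An unclean link carries nothing more until the closing round. Rule S3 gives the claim.

**D2.** The exclusions are already fixed. The cleanliness of the other players' links does not change during the remaining dissemination rounds. Hence their decisions about an event depend on subsequent play only through the rounds in which they first obtain that event. Player $i$ cannot send the event before obtaining it. By induction on rounds, it spreads identically under all his strategies until he obtains it.

**D3.** The other players' links stay clean during dissemination. On a path with no excluded arc, the node in position $a\le n$ obtains the event by age $a$. Conversely, tracing the first copy obtained by $i$ back through first receptions gives such a path.

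**D4.** When all obey, no arc is excluded, so the schedule is implemented. Suppose only $j$ deviates. By D1, obedient players send exactly their quotas, which gives C2. They are never short, so they apply (a) only against $j$ and their notices can name only $j$. The notices of $j$ affect at most $c$ witnesses, each on at most one link. This gives C1. ∎

Let $d_n$ be the expected distance from $s$ to a given player in a random plan, counting distance 0 if he is unreachable. The next lemma is proved in Appendix A.

**Lemma 4.2.** *Fix $f>1$ and let $n\to\infty$. The number of suppliers of a player converges in distribution to Poisson$(M)$, and the source is one of them with probability $f/n$. Hence $q_n\to q$ and $\pi_n\to M(1-q)$. Moreover, $d_n=o(n)$, and a player dominates at most $d_n$ players in expectation.*

### 4.2 Utility Analysis

#### 4.2.1 Arbitrary Mechanisms

Fix players $i\ne j$. A *dispute set* consists of $(i,j)$, $(j,i)$, at most $c$ links between players other than $i$, and at most $c$ links between players other than $j$.

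Let $\lambda_{ij}$ be the maximum, over dispute sets, of the number of plans in the schedule where $i$ is reachable but every path from $s$ to $i$ meets the set. For $c=0$ we have $\lambda_{ij}=p_{ij}$.

**Lemma 4.3.** *If a $c$-contained NE of any mechanism implements the schedule, then $\beta\lambda_{ij}\ge\gamma m_{ij}$ for all $i\ne j$.*

*Proof.* Consider two unilateral deviations.

- **A.** Player $i$ runs his prescribed strategy, but drops every message to $j$ and continues as if he had sent it.
- **B.** Player $j$ runs his prescribed strategy as if nothing ever arrived from $i$.

Use the same random choices in both executions. By induction on rounds, every node applies its prescribed strategy to the same history in A and in B. The executions therefore agree on every link except $(i,j)$.

Apply C1 to A with deviator $i$, and to B with deviator $j$. It follows that in A all links from the source are served, and the unserved links of each stage lie in a dispute set. Player $i$ obtains every event whose plan has a path to him avoiding that set. So he loses at most $\lambda_{ij}$ events per stage.

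By C2 applied to B, his expected traffic to nodes other than $j$ is no greater in A than when all obey. His traffic to $j$ falls from at least $m_{ij}$ packets to zero. Deviation A thus gains at least $(\gamma m_{ij}-\beta\lambda_{ij})/\nu$ in expectation in every stage. In a NE this cannot be positive. ∎

#### 4.2.2 The Profile $\sigma^c$

Fix $i$ and a set $S$ of other players. For a given plan, define
$$C=S\ \cup\ \bigcup\{W_j: j\in S,\ i\text{ does not dominate }j\}.$$
Let $L_i(S)$ be the expected number of plans in the schedule where $i$ is reachable and all his suppliers lie in $C$. The expectation is over the random witness sets.

**Lemma 4.4.** *If $\delta\beta L_i(S)\ge\gamma\sum_{j\in S}Q_{ij}$ for all $i$ and $S$, then $\sigma^c$ is a SE for suitable beliefs.*

*Proof.* Fix $i$ and a history $h$ in stage $t$, and let the others obey from $h$ onwards. Define the *reference strategy* of $i$ as obeying $\sigma^c$, except that all his notices from $h$ onwards are blank. We first show that it is optimal even for a player who knows $h$.

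Take any alternative strategy, and let $S_{t'}$ be the set of players towards whom it makes $i$ short in stage $t'\ge t$.

*Costs.* By D1, the alternative saves at most $\gamma\sum_{j\in S_{t'}}Q_{ij}$ in stage $t'$.

*Present benefits.* The alternative obtains no more events in stage $t$. If the opening round is still to come, this follows from D3, because notices can only exclude arcs. Otherwise it follows from D2.

*Future benefits.* By D1, no other player is short in any stage $t'\ge t$. In stage $t'+1$, the reference strategy therefore obtains every event whose plan reaches $i$. Under the alternative, every $j\in S_{t'}$ applies (a) against $i$ and, if $c>0$, names him. All arcs from $C$ to $i$ are then excluded. The new witness sets are independent of $S_{t'}$. By D3, given $S_{t'}$, player $i$ loses at least $L_i(S_{t'})$ events in expectation.

The discounted gain from the alternative is thus at most
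$$\frac1\nu\,\mathbb E\sum_{t'\ge t}\delta^{t'-t}\Big(\gamma\sum_{j\in S_{t'}}Q_{ij}-\delta\beta L_i(S_{t'})\Big)\le0.$$

From $h$, the prescribed strategy induces the same play as the reference strategy, unless $i$ is about to name a player $l$. Only this case depends on beliefs.

Perturb $\sigma^c$ by replacing each player's message on each link in each round, independently with probability $\epsilon$, by a uniformly random feasible message. There are countably many information sets, each finite. So the Bayesian beliefs converge along some sequence $\epsilon\to0$, and we take their limit.

Condition on any history just before a closing round. The closing messages on links not touching $i$ are independent of what $i$ observes in that round. By S3, each such link ends short with probability at most $\epsilon$. Hence, when S1 tells $i$ to name $l$, he is certain in the limit that $(l,i)$ was the only short link.

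All other notices are then blank, so only arcs entering $l$ can be excluded. If $l$ dominates $i$ in a plan, only $(i,l)$ can be excluded, and it lies on no path to $i$. Any other plan that reaches $i$ has a path to him avoiding $l$. By D3, naming $l$ costs $i$ no event, so it is also optimal. ∎

### 4.3 Main Result

#### 4.3.1 Direct Reciprocity

**Theorem 4.5.** *Fix any $n$ and any schedule.*

1. *If a 0-contained NE of any mechanism implements it, then $\beta p_{ij}\ge\gamma m_{ij}$ for all $i\ne j$.*
2. *If $\delta\beta p_{ij}\ge\gamma m_{ij}$ for all $i\ne j$, then $\sigma^0$ is a 0-contained SE that implements it with no additional traffic.*

*For balanced schedules, these conditions read $\beta\pi_n\ge\gamma fq_n$ and $\delta\beta\pi_n\ge\gamma fq_n$.*

*Proof.* Part 1 is Lemma 4.3. The plans counted by $p_{ij}$ are disjoint for different $j$, so $L_i(S)\ge\sum_{j\in S}p_{ij}$. Part 2 now follows from Lemma 4.4 and D4, since the scheduled events fill the quotas exactly. The last statement is (1). ∎

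#### 4.3.2 Witnesses

Witness sets overlap, so we must also check deviations against many players at once.

**Lemma 4.6.** *Suppose $(c+1)\beta(1-q)>\gamma$ and $\beta>\gamma f$. There is $\theta>1$ such that, for all large $n$, all balanced schedules and all $i$ and $S$,*
$$\beta L_i(S)\ge\theta\gamma\sum_{j\in S}m_{ij}.$$

*Proof.* For $x\in[0,1]$ define
$$g(x)=\exp\!\big(-M(1-x)e^{-cx}\big),\qquad F(x)=g(x)-g(0)-\gamma Mx/\beta.$$
Then $F(0)=0$, and the hypotheses give
$$F'(0)=M\big((c+1)(1-q)-\gamma/\beta\big)>0,\qquad F(1)=q(1-\gamma f/\beta)>0.$$
With $w=c(1-x)$, we have
$$F''(x)=g(x)\,Me^{-cx}(2+w)\Big(Me^{-cx}\frac{(1+w)^2}{2+w}-c\Big).$$
The last factor is non-increasing in $x$. So $F$ is convex on some $[0,x_0]$ and concave on $[x_0,1]$. Convexity gives $F>0$ on $(0,x_0]$, and concavity then gives $F>0$ on $(x_0,1]$.

By symmetry, $L_i(S)/\nu$ depends only on $z=|S|$; call it $\ell_n(z)$. It is the probability that $i$ is reachable and all his suppliers lie in $C$, when the plan, the witness sets and a uniform $z$-set $S$ are drawn independently.

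Suppose the lemma fails. By (1), there is a sequence $n\to\infty$ with sizes $z\ge1$ such that $z/n\to x\in[0,1]$ and
$$\limsup\,(n-1)\ell_n(z)/z\le\gamma M/\beta.\tag{2}$$
By Lemma 4.2 and Markov's inequality, with probability tending to 1, the source is not a supplier of $i$ and $i$ dominates at most $\sqrt{nd_n}=o(n)$ players. We consider only such plans.

**Case 1: $x>0$.** Fix a plan in which $i$ has $r\ge1$ suppliers. Any $a$ of them avoid $S$ with probability tending to $(1-x)^a$. Given this, each of the $z-o(n)$ relevant witness sets avoids them independently with probability $1-ca/(n-1)+O(n^{-2})$. So they avoid $C$ with probability tending to $((1-x)e^{-cx})^a$.

By inclusion–exclusion, all $r$ suppliers lie in $C$ with probability tending to $y^r$, where $y=1-(1-x)e^{-cx}$. Lemma 4.2 gives
$$\liminf\ell_n(z)\ge\sum_{r\ge1}e^{-M}\frac{(My)^r}{r!}=g(x)-g(0).$$
Since $F(x)>0$, this contradicts (2).

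**Case 2: $x=0$.** Fix a plan in which $i$ has a single supplier $k$. Then $k\in S$ with probability $z/(n-1)$. Given $k\notin S$, the number $z'\le z$ of members of $S$ not dominated by $i$ has mean $(1-o(1))z$. Their witness sets contain $k$ with probability
$$1-\Big(1-\frac c{n-1}\Big)^{z'}\ge\frac{cz'}{n-1}\Big(1-\frac{cz}{n-1}\Big).$$
Hence $k\in C$ with probability at least $(c+1-o(1))z/(n-1)$. Such plans have total probability tending to $M(1-q)$, so
$$\liminf\,(n-1)\ell_n(z)/z\ge(c+1)M(1-q).$$
Since $F'(0)>0$, this contradicts (2). ∎

#### 4.3.3 Central Claim

*Proof of Theorem 2.2.* **Part 1.** If $\beta<\gamma f$, implementing the schedule gives negative utility, whereas silence gives at least zero.

Suppose instead that $(c+1)\beta(1-q)<\gamma$. Fix a dispute set for $i,j$ and draw a random plan. The set has at most $2c+2$ links, so the plan contains two or more of them with probability $O(n^{-2})$. Otherwise, the set cuts off a reachable $i$ only if one of its arcs lies on every path from $s$ to $i$. We bound this probability for each kind of arc.

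- For an arc entering $i$, it is $\pi_n/(n-1)$. The set contains at most $c+1$ such arcs.
- For an arc leaving $i$, it is zero.
- For an arc between two other players, it is at most $d_n/((n-1)(n-2))$. Indeed, these arcs are symmetric, and the number of them lying on every path is at most the distance from $s$ to $i$.

By Lemma 4.2 and (1),
$$(n-1)\lambda_{ij}/\nu\le(c+1)M(1-q)+o(1),\qquad (n-1)m_{ij}/\nu=M+o(1),$$
with errors independent of $\nu$. Thus $\beta\lambda_{ij}<\gamma m_{ij}$ for large $n$, and Lemma 4.3 applies.

**Part 2.** Take $\theta$ from Lemma 4.6 and fix $\bar\delta\in(1/\theta,1)$. By (1), $\bar\delta\theta m_{ij}\ge Q_{ij}$ for large $\nu$. For $\delta\ge\bar\delta$, Lemma 4.4 and D4 show that $\sigma^c$ is a $c$-contained SE implementing the schedule. If $c=0$, obedient play has no additional traffic. If $c>0$, each player adds $n-1$ notices per stage. ∎

*Proof of Theorem 2.3.* The map $q\mapsto f=-\ln(1-q)/q$ is an increasing bijection from $(0,1)$ to $(1,\infty)$. By Lemma 4.2,
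$$\lim_n\bar u_n(f)=\beta q+\gamma\ln(1-q).$$
This function of $q$ is strictly concave and vanishes at 0. It is maximised where $\beta(1-q)=\gamma$, that is, at $f=f^*$, and its maximum is $u^*$. It is positive for $1<f\le f^*$, so $\beta>\gamma f$ holds there. This identifies the two cases for $c=0$.

Each $q_n$ is non-decreasing in $f$. To see this, let each node take the first $\lfloor f+U\rfloor$ entries of a random ordering of its possible targets, with $U$ uniform in $[0,1)$. The limit $q(f)$ is continuous and tends to 0 as $f\downarrow1$, so the convergence is uniform on $(1,\beta/\gamma]$. Larger fanouts give negative utility. Hence $\sup_f\bar u_n(f)\to u^*$.

Finally, the limiting utilities of rational fanouts in $(1,f^*)$ are dense in $[0,u^*]$. Theorem 2.2 gives the last statement. ∎

## 5 Discussion

Balanced schedules are very long, but Theorem 4.5 does not need them. Fix $f<f^*$ and $\delta$ with $\delta\beta(1-q)>\gamma$, and draw the plans independently. Each $m_{ij}$ and $p_{ij}$ is binomial with mean $\Theta(\nu/n)$. By Chernoff and union bounds, $\sigma^0$ is a SE with high probability once $\nu\ge Kn\log n$, for a constant $K$.

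Appendix B removes the schedule for $c=0$, at the price of an approximate equilibrium. We do not know whether an exact one exists in that setting.

Our equilibria are weak, since players are indifferent between forwarding events and padding. Our impossibility result relies on C2, so it does not cover mechanisms that fine both parties to a dispute or make them resend through an arbiter. The cases of equality in Theorem 2.2, and fanouts that grow with $n$, remain open.

## Appendix A: Dissemination Model

We prove Lemma 4.2. The final-size equation for $q$ is classical [10]. We derive it here because the same exploration controls suppliers and distances.

Fix $i$ and explore the plan breadth-first, never entering $i$. Step 0 reveals the targets of the source. Step $r\ge1$ reveals those of the $r$-th discovered player. Let $X_r$ count the players other than $i$ discovered by the end of step $r$. The exploration stops at $\tau=\min\{r:X_r=r\}\le n-1$. Put $p=f/(n-1)$ and $U_r=n-1-X_r$.

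**Final size.** For $r<\tau$, the conditional mean of $U_{r+1}$ is $(1-p)U_r$. Therefore $U_{r\wedge\tau}(1-p)^{-(r\wedge\tau)}$ is a martingale. It starts at $n-O(1)$, and its increments are bounded by a constant depending only on $f$. Doob's inequality gives
$$\max_{r\le\tau}\Big|\frac{X_r-r}{n}-\psi(r/n)\Big|\to0\ \text{ in probability},\qquad\psi(y)=1-e^{-fy}-y.\tag{3}$$
On $[0,1]$, the function $\psi$ vanishes only at 0 and $q$, and is positive between them. To prove that $\tau/n\to q$ in probability, it thus suffices to find $\eta>0$ with $\Pr(\tau\le\eta n)\to0$.

During steps $0,\dots,\lfloor n^{1/3}\rfloor$, the probability that some target is $i$ or was already discovered is $O(n^{-1/3})$. If this does not happen, then $X_r\ge r+1$ throughout these steps, since every node has a target.

Next, $X_r\le\lceil f\rceil(r+1)$. So there are $\eta,\kappa>0$ such that, for large $n$, each step up to $\min(\tau,\eta n)$ discovers at least $1+\kappa$ players in conditional expectation. Azuma's inequality gives $\Pr(\tau=r)\le e^{-\Omega(r)}$ for $r\le\eta n$. The sum over $r>n^{1/3}$ tends to 0, as required.

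**Suppliers.** For $1\le r\le\tau$, let $\xi_r$ indicate that the $r$-th discovered player targets $i$. Given the past, this has probability $p$. Continue after $\tau$ with independent coins of the same bias. The $\xi_r$ are then independent Bernoulli$(p)$ variables.

The number of players who supply $i$ is $\sum_{r\le\tau}\xi_r$. For any $\epsilon>0$, it differs from $\sum_{r\le qn}\xi_r$ with probability at most
$$\Pr(|\tau-qn|>\epsilon n)+(2\epsilon n+1)p.$$
It therefore converges in distribution to Poisson$(M)$. The source targets $i$ with probability $f/n$. Hence $q_n\to1-e^{-M}=q$ and $\pi_n\to Me^{-M}=M(1-q)$.

**Distances.** Fix $\epsilon\in(0,q/2)$. By (3), there is $b>0$ such that, with probability tending to 1, $X_r\ge r+bn$ for all $r\in[\epsilon n,(q-\epsilon)n]$. In breadth-first order, the $X_r$-th player is at most one level deeper than the $r$-th. So the depth grows by at most $1/b+1$ across this interval.

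With probability tending to 1, at most $3\epsilon n+2$ steps lie outside the interval, and each adds at most one level. The distance to a reachable $i$ exceeds the greatest explored depth by at most one, and is never more than $n$. Thus $\limsup d_n/n\le3\epsilon$, and so $d_n=o(n)$.

Every player who dominates $i$ lies on a shortest path to $i$, so there are at most $d_n$ such players in expectation. By symmetry, the same bound holds for the number of players that $i$ dominates. ∎

## Appendix B: Private Choice of Targets

Suppose now that nodes draw their targets privately, afresh for every event. Put $m=\lfloor\nu fq_n/(n-1)\rfloor$. Each player forwards each newly obtained event to all his targets, except those who sent him fewer than $m$ packets in the previous stage. In the closing round he pads each link up to $m$.

**Proposition B.1.** *Fix $n$ and $f$. If $\delta\beta\pi_n\ge\gamma fq_n$, this profile gives average utility $\bar u_n(f)-O(\nu^{-1/2})$, and no unilateral deviation gains more than $O(\nu^{-1/2})$.*

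*Proof.* When all obey, the number $V$ of events on a link is binomial with mean $\nu fq_n/(n-1)$. The link costs $\gamma\max(V,m)$, and $\mathbb E|V-m|=O(\sqrt\nu)$. This gives the stated utility.

Suppose $i$ deviates and sends fewer than $m$ packets to exactly the players in $S_t$ in stage $t$. He pays at least $\gamma m(n-1-|S_t|)$ in that stage. In the next stage, he obtains an event only if he has a supplier outside $S_t$. The other nodes' new targets are independent of $S_t$. So he obtains at most a fraction $q_n-|S_t|\pi_n/(n-1)$ of the events in expectation.

By hypothesis, $\delta\beta\pi_n/(n-1)\ge\gamma m/\nu$. Summing over stages, his average utility is at most $\beta q_n-\gamma(n-1)m/\nu=\bar u_n(f)+O(1/\nu)$. ∎

This profile satisfies C1 with $c=0$. It also satisfies C2 against deviation B of Lemma 4.3, which can only reduce the number of events forwarded on each link.

That lemma uses C2 only against deviation B, and for $c=0$ its proof applies to privately drawn plans after taking expectations. Hence any profile with these two properties that implements the protocol admits a deviation gaining at least $(\gamma fq_n-\beta\pi_n)/(n-1)$. The threshold $\beta\pi_n=\gamma fq_n$ is therefore sharp for patient players in this setting too.
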